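# A Short Proof of the Sancetta–Satchell Theorem on the Bernstein Copula Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Sancetta and Satchell on the bias, variance, mean square error and weak limit of the nonparametric Bernstein copula density. As in the original, the observations are independent with known uniform marginals. Bias and variance come from a single Taylor estimate, and no normal approximation to the binomial weights is needed. The interior bias $O(m^{-1})$, the $O(m^{-1})$ term in the interior variance and the optimal order $n^{2/(k+4)}$ are proved under a quadratic bound on the Taylor remainder at the point. An example shows that these three claims are false under the first derivative condition originally stated. The other claims are proved under that condition, the weak limit for a fixed order of polynomial.

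## 1 Introduction

A copula separates the dependence in a random vector from its marginals, and it is natural to estimate its density without a parametric model. Sancetta and Satchell (2004) proposed to smooth the empirical copula with Bernstein polynomials of order $m$ and then differentiate. Their main result, Theorem 5, states that for $n$ observations in $k$ dimensions the variance is of order $m^{k/2}/n$ inside the cube and $m^k/n$ at its vertices.¹ It also gives the bias, the best order of $m$ and a Gaussian limit.

Estimators of this kind go back to Vitale (1975) in one dimension and Tenbusch (1994) in two. Bouezmarni et al. (2010) treat copula densities with mixing data, and Janssen et al. (2014) allow unknown marginals. The difficult step is the variance, which involves squared binomial probabilities. Sancetta and Satchell replace these by squared normal densities and refer to an Edgeworth expansion for the error. For the weak limit they use bracketing entropy.

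The closest detailed arguments known to us are those of Ouimet (2020, 2021) on the simplex. Ouimet (2020) expands the density cell by cell and uses a concentration bound for the bias. For the variance he uses the Cauchy–Schwarz inequality and asymptotics for the sums of both squared and cubed weights. In the interior this gives the leading term with a relative error $o(1)$.

Our proof treats the squared kernel, once normalized, as a second probability density. Squaring the recurrence for binomial probabilities shows that it satisfies the same two moment bounds as the kernel itself. The variance then follows from the same estimate as the bias, remainder included. Only the normalizing constant is left, and Parseval's identity supplies it. We use no local limit theorem, tail bound, sum of cubes or entropy estimate. The individual ingredients have earlier sources, which are credited in Section 2.

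Section 2 defines the estimator and proves two lemmas on its kernel. Section 3 shows by an example that three of the original claims require more than a first derivative. Section 4 states and proves the theorem, and Section 5 concludes. The example is verified in the Appendix.

## 2 The Bernstein Kernel

### 2.1 The Estimator as a Sample Mean

Throughout, $k\ge2$ and $\mathbf U_1,\dots,\mathbf U_n$ are independent vectors in $[0,1]^k$ with copula $C$ and copula density $c$. Their empirical distribution function is $C_n$. Let

$$P_{v,m}(t)=\binom mv t^v(1-t)^{m-v}.$$

The nonparametric Bernstein copula and its density are

$$\tilde C_B(\mathbf u)=\sum_{\mathbf v\in\{0,\dots,m\}^k}C_n\Big(\frac{\mathbf v}{m}\Big)\prod_{j=1}^kP_{v_j,m}(u_j),\qquad \tilde c_B=\frac{\partial^k\tilde C_B}{\partial u_1\cdots\partial u_k}.$$

Put $N=m-1$ and $I_v=(v/m,(v+1)/m]$. For $\mathbf v\in\{0,\dots,N\}^k$, let $\hat q_{\mathbf v}$ be the fraction of the sample in the cell $I_{v_1}\times\dots\times I_{v_k}$. Since $P_{v,m}'=m(P_{v-1,N}-P_{v,N})$, with out-of-range terms equal to zero,

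$$\tilde c_B(\mathbf u)=m^k\sum_{\mathbf v}\hat q_{\mathbf v}\prod_{j=1}^kP_{v_j,N}(u_j)=\frac1n\sum_{s=1}^nK(\mathbf U_s),\qquad K(\mathbf x)=\prod_{j=1}^k\kappa_{u_j}(x_j).\tag{1}$$

Here $\kappa_t$ is the probability density on $[0,1]$ that equals $mP_{v,N}(t)$ on $I_v$.

### 2.2 Two Properties of the Kernel

The first property is shared by the kernel and its square.

**Lemma 1.** *Let $t\in[0,1]$ and $r\in\{1,2\}$, and let $Y$ have density proportional to $\kappa_t^r$. Then*

$$|E(Y-t)|\le\frac1m,\qquad E(Y-t)^2\le\frac1m.$$

*If $t\in\{0,1\}$, then $|Y-t|\le1/m$.*

**Proof.** If $t\in\{0,1\}$ or $m=1$, then $Y$ is uniform on an interval of length $1/m$ whose closure contains $t$, and the claims are immediate. By reflection about $1/2$ we may therefore assume $0<t\le1/2$ and $N\ge1$.

Write $Y=(V+W)/m$, where $\Pr(V=v)$ is proportional to $P_{v,N}(t)^r$ and $W$ is an independent uniform variable on $[0,1]$. With $D=V-Nt$ we have $m(Y-t)=D+(W-t)$. It suffices to show that

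$$|ED|\le\tfrac12,\qquad ED^2\le Nt,\tag{2}$$

for then $m|E(Y-t)|\le1$ and $m^2E(Y-t)^2\le2Nt+\frac23\le m$.

For $r=1$, $V$ is binomial and (2) is clear. For $r=2$, put $S=(1-t)V$ and $T=t(N-V)$. Then

$$S-T=D,\qquad S+T=2Nt(1-t)+(1-2t)D,\qquad 0\le T\le Nt\le S+T.$$

Square the recurrence $(1-t)vP_{v,N}(t)=t(N-v+1)P_{v-1,N}(t)$, multiply by any $f(v)$, and sum over $1\le v\le N$. As $S=0$ when $V=0$ and $T=0$ when $V=N$, this gives

$$E[S^2f(V)]=E[T^2f(V+1)].\tag{3}$$

The choices $f(v)=v-Nt$ and $f(v)=1$ yield, respectively,

$$E[(S+T)D^2]=ET^2,\qquad E[(S+T)D]=0.$$

The first equation gives $Nt\,ED^2\le(Nt)^2$. The second then gives

$$2Nt(1-t)\,|ED|=(1-2t)\,ED^2\le(1-t)Nt.$$

This proves (2). ■

The second property is the size of the normalizing constant.

**Lemma 2.** *If $t\in\{0,1\}$, then $\int\kappa_t^2=m$. For fixed $t\in(0,1)$,*

$$\int\kappa_t^2=\sqrt{\frac{m}{4\pi t(1-t)}}\;\big(1+O(m^{-1})\big).$$

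**Proof.** The first claim is clear. For the second, let $\sigma^2=t(1-t)$ and $N\ge2$. Parseval's identity applied to $(1-t+te^{i\theta})^N$ gives

$$\frac1m\int\kappa_t^2=\sum_vP_{v,N}(t)^2=\frac1{2\pi}\int_{-\pi}^{\pi}h(\theta)^N\,d\theta,\qquad h(\theta)=1-4\sigma^2\sin^2\frac\theta2.$$

Let $g(\theta)=e^{-\sigma^2\theta^2}$ and $\eta=4\sigma^2/\pi^2$. On $[-\pi,\pi]$ we have $|\sin(\theta/2)|\ge|\theta|/\pi$, so both $h$ and $g$ lie between $0$ and $e^{-\eta\theta^2}$. Both equal $1-\sigma^2\theta^2+O(\theta^4)$. Hence, for a constant $L$,

$$|h^N-g^N|\le LN\theta^4e^{-(N-1)\eta\theta^2},$$

and the right side has integral $O(N^{-3/2})$. Finally, $\frac1{2\pi}\int_{-\pi}^{\pi}g^N$ differs from $(4\pi\sigma^2N)^{-1/2}$ by an exponentially small amount, and $N=m-1$. ■

Identity (3) is a case of the Stein identity for the Conway–Maxwell–binomial law; see Daly and Gaunt (2016, Lemma 2.9(ii)). Normalized squared Bernstein weights and their second moment have been studied in approximation theory by Gavrea and Ivan (2017) and Abel and Kushnirevych (2019). The Parseval formula appears in Gavrea and Ivan (2014), and its evaluation above is Laplace's method. For $r=1$, the representation $(V+W)/m$ is also used for the bias by Fathallah (2026, Appendix A). Our contribution is to combine these devices into one argument for bias and variance.

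## 3 An Example

Sancetta and Satchell assume that $c$ has a finite first derivative everywhere in the cube. Even a continuous gradient is not enough for all of their conclusions.² We write $a\asymp b$ when $a/b$ stays between two positive constants.

**Proposition 1.** *Let $1<\alpha<2$ and $\gamma=\int_0^1|t-\frac12|^\alpha dt$. Then*

$$c(\mathbf x)=1+\big(|x_1-\tfrac12|^\alpha-\gamma\big)(1-2x_2)$$

*is a positive, continuously differentiable copula density on $[0,1]^k$. At $\mathbf u=(\frac12,\frac14,\frac12,\dots,\frac12)$, as $m\to\infty$,*

$$\operatorname{Bias}(\tilde c_B)\asymp m^{-\alpha/2},\qquad \frac{n\prod_j\sqrt{4\pi u_j(1-u_j)}}{m^{k/2}}\operatorname{var}(\tilde c_B)-c(\mathbf u)\asymp m^{-\alpha/2}.$$

*Moreover, any order $m_n$ that minimizes the mean square error at $\mathbf u$ satisfies $m_n\asymp n^{2/(k+2\alpha)}$.*

**Proof.** See the Appendix. ■

The original theorem asserts $O(m^{-1})$ for both displayed quantities and $m_n=O(n^{2/(k+4)})$. All three assertions fail here, for every $\alpha<2$. The condition in the next section is chosen accordingly.

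## 4 Consistency and Weak Convergence

### 4.1 Statement of the Theorem

Fix $\mathbf u\in[0,1]^k$ and $\alpha\in[1,2]$.

**Condition $H_\alpha$.** *There are $\mathbf b\in\mathbb R^k$ and $M<\infty$ such that*

$$|c(\mathbf x)-c(\mathbf u)-\mathbf b\cdot(\mathbf x-\mathbf u)|\le M\|\mathbf x-\mathbf u\|^\alpha\qquad\text{for all }\mathbf x\in[0,1]^k.$$

**Remark.** The original condition implies $H_1$ at every point. If it is read as differentiability on the closed cube, then $c$ is bounded and its difference quotients at $\mathbf u$ are bounded near $\mathbf u$. If it is read as boundedness of the partial derivatives, as in the original proof, then $c$ is Lipschitz. Condition $H_2$ holds if $c$ has a Lipschitz gradient, or if $c$ is bounded and twice differentiable at $\mathbf u$.

Let $d$ be the number of coordinates of $\mathbf u$ in $(0,1)$, and put

$$p=k-\frac d2,\qquad \psi=\prod_{j:\,0<u_j<1}\big(4\pi u_j(1-u_j)\big)^{-1/2},\qquad \beta=\begin{cases}\alpha/2,&d\ge1,\\ 1,&d=0.\end{cases}$$

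Implied constants may depend on $c$, $\mathbf u$ and $\alpha$, but not on $m$ or $n$.

**Theorem 1.** *Let the sample be as in Section 2.1. In parts i to iv, assume $H_\alpha$ at $\mathbf u$ and evaluate $\tilde c_B$ at $\mathbf u$.*

*i.* $\operatorname{Bias}(\tilde c_B)=O(m^{-\beta})$.

*ii.* $\operatorname{var}(\tilde c_B)=\dfrac{\psi m^p}{n}\big(c(\mathbf u)+O(m^{-\beta})\big)$.

*iii. If $m\to\infty$ and $m^p/n\to0$, then $\tilde c_B\to c(\mathbf u)$ in mean square.*

*iv. The mean square error is $O(m^{-2\beta}+m^p/n)$. The order of this bound is minimized by $m\asymp n^{1/(p+2\beta)}$, where it equals $n^{-2\beta/(p+2\beta)}$. If $c(\mathbf u)>0$, any exact minimizer $m_n$ of the mean square error is $O(n^{1/(p+2\beta)})$.*

*v. For any $c$ and any fixed $m\ge1$, the processes $\sqrt n(\tilde c_B-E\tilde c_B)$ and $\sqrt n(\tilde C_B-E\tilde C_B)$ converge weakly and jointly, in the uniform norm on $[0,1]^k$, to centered Gaussian processes with continuous paths. The limits have the same covariance functions as these processes, which do not depend on $n$.*

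The cases treated by Sancetta and Satchell are as follows, with $\lambda_j=\sqrt{u_j(1-u_j)}$.

| Point | Condition | Bias | Variance | Order of $m$ in iv |
|---|---|---|---|---|
| Interior | $H_2$ | $O(m^{-1})$ | $\dfrac{m^{k/2}(c(\mathbf u)+O(m^{-1}))}{n(4\pi)^{k/2}\prod_j\lambda_j}$ | $n^{2/(k+4)}$ |
| Interior | $H_1$ | $O(m^{-1/2})$ | $\dfrac{m^{k/2}(c(\mathbf u)+O(m^{-1/2}))}{n(4\pi)^{k/2}\prod_j\lambda_j}$ | $n^{2/(k+2)}$ |
| Vertex | $H_1$ | $O(m^{-1})$ | $\dfrac{m^k}{n}c(\mathbf u)+O\Big(\dfrac{m^{k-1}}n\Big)$ | $n^{1/(k+2)}$ |

The first and third rows are the formulae of their Theorem 5. The leading term of the interior variance, both consistency statements and all the vertex statements hold under the original condition. The stronger condition $H_2$ is used only for the $O(m^{-1})$ rates and the resulting optimal order away from the vertices. By Proposition 1 and its proof, no smaller exponent would do in the interior. Theorem 1 also covers the faces of the cube, and part v drops the original restriction $m-k\ge2$.

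### 4.2 Proof of the Theorem

**Proof of Theorem 1.** Let $Q=\int K^2$. By Lemma 2,

$$Q=\psi m^p\big(1+O(m^{-1})\big).\tag{4}$$

For $r=1,2$, let $\mathbf Y^{(r)}$ have density $K^r/\int K^r$, and put $e_r=Ec(\mathbf Y^{(r)})$. By (1), $\tilde c_B(\mathbf u)$ is a mean of independent, identically distributed terms, so

$$E\tilde c_B(\mathbf u)=e_1,\qquad n\operatorname{var}(\tilde c_B(\mathbf u))=Qe_2-e_1^2.\tag{5}$$

Since $K$ is a product, the coordinates of $\mathbf Y^{(r)}$ are independent and each is covered by Lemma 1. Thus $E\|\mathbf Y^{(r)}-\mathbf u\|^2\le k/m$, and at a vertex it is at most $k/m^2$. Condition $H_\alpha$, Lemma 1 and Jensen's inequality give

$$|e_r-c(\mathbf u)|\le\frac1m\sum_j|b_j|+M\big(E\|\mathbf Y^{(r)}-\mathbf u\|^2\big)^{\alpha/2}=O(m^{-\beta}).\tag{6}$$

With $r=1$, this is part i. With $r=2$, together with (4) and (5), it gives part ii: the remaining term $e_1^2$ is $O(1)=O(m^{p-1})$, because $p\ge k/2\ge1$.

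Adding the squared bias to the variance gives the bound in part iv, and hence part iii. The two terms of the bound are monotone in opposite directions and balance at $m=n^{1/(p+2\beta)}$. If $c(\mathbf u)>0$, part ii shows that the variance is at least $\psi c(\mathbf u)m^p/(2n)$ for all $m\ge m_0$, where $m_0$ does not depend on $n$. A minimizer $m_n$ therefore exists, and either $m_n<m_0$ or $m_n^p/n=O(n^{-2\beta/(p+2\beta)})$. This proves part iv.

For part v, note that almost surely each $C_n(\mathbf v/m)$ is a sum of cell frequencies. Hence $(\tilde c_B,\tilde C_B)=\Lambda\hat{\mathbf q}$, where $\Lambda$ is a fixed linear map from $\mathbb R^{m^k}$ to pairs of polynomials. Its domain is finite dimensional, so $\Lambda$ is continuous for the uniform norm. By the multivariate central limit theorem, $\sqrt n(\hat{\mathbf q}-E\hat{\mathbf q})$ converges to a centered normal vector with the same covariance matrix, which does not depend on $n$. Applying $\Lambda$ completes the proof. ■

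**Remark.** The original argument for the weak limit also treats $m$ as fixed. For the density this cannot be avoided: by part ii, $n\operatorname{var}(\tilde c_B)$ diverges with $m$ wherever $H_1$ holds and $c(\mathbf u)>0$.

For $\tilde C_B$ one may also let $m\to\infty$. By the multivariate Donsker theorem, $G_n=\sqrt n(C_n-C)$ converges weakly in the uniform norm to a continuous centered Gaussian process $G$ with covariance $C(\mathbf u\wedge\mathbf u')-C(\mathbf u)C(\mathbf u')$. We have $\sqrt n(\tilde C_B-E\tilde C_B)=B_mG_n$, where $B_m$ is the Bernstein operator. If $g_n\to g$ uniformly and $g$ is continuous, then Bernstein's approximation theorem gives

$$\|B_mg_n-g\|_\infty\le\|g_n-g\|_\infty+\|B_mg-g\|_\infty\to0.$$

The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) then shows that $B_mG_n$ also converges weakly to $G$.

## 5 Conclusion

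The bias and the variance of the Bernstein copula density are governed by averages of $c$ under two probability densities that obey the same moment bounds. Once this is seen, one Taylor estimate and one Gaussian integral give the rates, and the weak limit for fixed $m$ is a finite dimensional statement. The argument also shows how much smoothness each rate uses. We have not considered estimated marginals or dependent observations, where the estimator is no longer a mean of independent terms.

## Notes

1. Numbering and hypotheses refer to the manuscript version of Sancetta and Satchell (2004); we have not compared it with the journal text. We read its part iv(b) as referring to the vertices, as the surrounding text indicates. We call its second part iv "part v", and supply the factor $\sqrt n$ omitted there.

2. The original proof replaces $\partial_jc$ by its maximum inside an integral against $x_j-u_j$. That factor changes sign, so the step is not valid.

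## A Verification of the Example

**Proof of Proposition 1.** Both factors in $c-1$ integrate to zero, and their product is at most $1/2$ in absolute value. So $c$ is a positive copula density, and it is continuously differentiable because $\alpha>1$. Condition $H_\alpha$ holds at $\mathbf u$, since

$$c(\mathbf x)-c(\mathbf u)-2\gamma\big(x_2-\tfrac14\big)=|x_1-\tfrac12|^\alpha(1-2x_2).$$

In the notation of Section 4.2, put $\mu_r=E|Y_1^{(r)}-\frac12|^\alpha$ and $\nu_r=E(1-2Y_2^{(r)})$. Lemma 1 gives $\mu_r\le m^{-\alpha/2}$.

For a lower bound, Stirling's formula gives $\sup\kappa_{1/2}=O(\sqrt m)$. By Lemma 2, the densities of $Y_1^{(1)}$ and $Y_1^{(2)}$ are then both at most $L\sqrt m$ for some constant $L$. Each therefore puts mass at least $1/2$ on $|x-\frac12|\ge(4L\sqrt m)^{-1}$. Hence $\mu_r\asymp m^{-\alpha/2}$.

By independence of the coordinates,

$$e_r-c(\mathbf u)=\mu_r\nu_r+\gamma\big(\tfrac12-\nu_r\big).$$

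The binomial mean gives $\nu_1=\frac12(1-m^{-1})$, and Lemma 1 gives $\nu_2=\frac12+O(m^{-1})$. Consequently

$$\operatorname{Bias}(\tilde c_B)=\frac{\mu_1}2\Big(1-\frac1m\Big)+\frac{\gamma}{2m}\asymp m^{-\alpha/2}\qquad\text{for all }m\ge1,$$

and, by (4) and (5),

$$\frac{n\operatorname{var}(\tilde c_B)}{\psi m^{k/2}}-c(\mathbf u)=\frac{\mu_2}2+O(m^{-1})\asymp m^{-\alpha/2}\qquad\text{as }m\to\infty.$$

Finally, part iv of Theorem 1 gives $m_n=O(n^{2/(k+2\alpha)})$ and a minimal mean square error $O(n^{-2\alpha/(k+2\alpha)})$. The squared bias alone is at least a constant multiple of $m_n^{-\alpha}$, which gives the matching lower bound on $m_n$. ■
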